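# Graph Partitioning by Bounded Reweighting: Exact Normalized Cuts and Bisections

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Spectral rounding lowers edge weights until a graph falls apart. We ask how far the weights must be lowered before an *exactly optimal* cut can be exhibited. For the normalized cut a factor $O(\sqrt{\log n})$ is enough. In every graph we find a cut that becomes a global optimum once its own edges are divided by this factor. For minimum bisection the factor is $O(\log n)$, and for the $k$-way normalized cut it is $O(k^2\log^{3/2}n)$.

It follows that these problems can be solved exactly on instances that are stable in the sense of Bilu and Linial. For the $k$-way normalized cut with fixed $k$, stability $O(\sqrt{\log n})$ suffices. The two-way factor equals the approximability of sparsest cut, up to a constant. In contrast, cutting a graph into three equal parts requires an almost polynomial factor, assuming the Exponential Time Hypothesis.

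## 2 Introduction

Miller and Tolliver [13] raise two questions about the normalized cut of Shi and Malik [18]. The first is whether its optimum is a good segmentation, which is hard to judge because the optimum cannot be computed. The second is whether good cuts can be found quickly. Their method, spectral rounding, reweights the edges until the graph disconnects. Its output is trivially optimal for the final graph. But the weights have changed by an unbounded factor, so this says nothing about the input. In §5.2 we give a graph on which spectral rounding misses the optimum by a factor $\Omega(n)$.

We keep the goal of a reweighted graph whose optimum is known, and bound the change in each weight. This bears on both questions. Affinities between pixels are rough estimates, so we obtain the true optimum for some nearby choice of affinities. If the best segmentation does not depend on that choice, we obtain the true optimum of the input. Our algorithms use minimum cuts and approximation algorithms in place of eigenvectors.

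### 2.1 Problems and Results

Let $G=(V,E,w)$ be a connected graph on $n$ vertices with vertex volumes $\nu$. Weights and volumes are positive integers. **Polynomial time** means polynomial in $n$, $w(E)$ and $\nu(V)$. Put

$$b(S)=w(S,V\setminus S),\qquad \phi(S)=\frac{b(S)}{\nu(S)},\qquad nc(A_1,\dots,A_k)=\sum_{i=1}^k\phi(A_i),$$

and let $nc_k$ be the minimum over partitions into $k$ nonempty parts. When $\nu$ is the weighted degree $d$, this is the criterion of [13] without its factor $1/k$. When $\nu=1$ and $k=2$, it is uniform sparsest cut.

A **$\gamma$-reweighting** is a weighting $w'$ with $w/\gamma\le w'\le w$. Volumes stay fixed unless we say that degrees are recomputed. We use three standard notions.

- An algorithm is **$\gamma$-certified** [10] if on every input it returns a $\gamma$-reweighting and an exact optimum for it.
- An instance is **$\gamma$-stable** [2] if one partition is the unique optimum of all its $\gamma$-reweightings.
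- An algorithm is **$\gamma$-robust** [11] if it always either returns an optimum of the input or correctly reports that the input is not $\gamma$-stable.

A $\gamma$-certified algorithm is a $\gamma$-approximation on every instance, and it is exact on $\gamma$-stable ones. Our certificates have a simple form. For a partition $\mathcal A$, let $w^{\mathcal A,\gamma}$ be $w$ with the edges between different parts divided by $\gamma$. Call $\mathcal A$ **$\gamma$-optimal** if it is optimal for $w^{\mathcal A,\gamma}$.

Let $\alpha$ be the ratio of any approximation algorithm for sparsest cut with vertex weights. One may take $\alpha=O(\sqrt{\log n})$ [1, 3], and $\alpha=O(1)$ for planar graphs [7]. If that algorithm is randomized, our guarantees hold with high probability.

**Theorem 1.** *Let $k=2$. From any starting cut one can reach, in polynomial time, a $(2\alpha+1)$-optimal cut of no larger value. There is also a $(2\alpha+1)$-robust algorithm.*

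*If $\nu=d$ and the starting cut has $nc\le 1/2$, the output $\mathcal A$ is also a minimum normalized cut of $w^{\mathcal A,8\alpha+2}$ with degrees recomputed.*

By Cheeger's inequality, the spectral cut is such a starting cut whenever $\lambda_2\le1/32$.

**Theorem 2.** *Let $2\le k\le n$ be part of the input.*

*(a) A $\gamma$-optimal $k$-way normalized cut can be found in polynomial time, for some $\gamma=O(k^2\alpha\log n)$. If $\nu=d$ and $nc_k\le 1/(2\gamma)$, it remains optimal with degrees recomputed.*

*(b) There is an absolute constant $C$ such that $(Ck^3\alpha\log k)$-stable instances can be solved exactly in polynomial time.*

**Theorem 3.** *Consider minimizing $b(S)$ subject to $\nu(S)\in\mathcal F$, where $\mathcal F$ is any given set of integers. This problem has polynomial-time $O(\log n)$-certified and $O(\log n)$-robust algorithms.*

Theorem 3 covers minimum bisection and balanced separator, with no violation of the balance constraint.

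**Theorem 4.** *(a) A polynomial-time $\gamma$-robust algorithm for the two-way problem on $2n$ vertices yields an estimate of $nc_2$ within a factor $O(\gamma)$ on every $n$-vertex instance.*

*(b) Assuming the Exponential Time Hypothesis, there is a constant $c$ such that minimum cut into three parts of equal size has no polynomial-time $n^{1/(\log\log n)^c}$-certified algorithm.*

### 2.2 Quality of the Bounds

Certification implies approximation, so the factor in Theorem 1 cannot be improved by more than a constant without a better approximation for sparsest cut. A recent preprint [14] shows that every constant approximation is NP-hard. The factor in Theorem 3 matches Räcke's approximation ratio for bisection [17]. We do not know whether the dependence on $k$ in Theorem 2 is needed. Our lower bounds do not cover algorithms that may behave arbitrarily on unstable inputs.

Bilu and Linial [2] introduced stability for Max Cut. Makarychev, Makarychev and Vijayaraghavan [11] solved $O(\sqrt{\log n}\log\log n)$-stable Max Cut and 4-stable Multiway Cut, and proved the Max Cut analogue of Theorem 4(a). Certified algorithms, and the plan of obtaining them by local improvement, are from [10, 11]. In those two cut problems the sizes of the parts play no role. We know of no earlier exact algorithm for polylogarithmically stable instances of sparsest cut, normalized cut or bisection.

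The closest work on normalized cuts assumes a gap. Peng, Sun and Zanetti [16] recover clusters approximately under a spectral gap. Ling and Strohmer [9] recover the optimum exactly when the second eigenvalue of each cluster dominates the outside connection of every vertex. Stability does not imply such a condition, as the graphs of §5.2 show. Oveis Gharan and Trevisan [15] show that a graph can be partitioned into expanders when its $k$-way and $(k+1)$-way expansions are separated. Sun, Zhang and Zhou [19] make this efficient and, for a large gap, approximate the $k$-way expansion within $1+\varepsilon$. Theorems 1, 2(a) and 3 assume no gap and conclude exact optimality.

## 3 Preliminaries

Write $\bar S=V\setminus S$. A **split** of a set is a partition of it into two nonempty parts. For $k=2$ we have $nc(S,\bar S)=\nu(V)\sigma(S)$, where

$$\sigma(S)=\frac{b(S)}{\nu(S)\nu(\bar S)}.$$

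Given a partition $\mathcal A$, an edge is a **cut edge** if it joins two parts, and an **inner edge** otherwise. For $T\subseteq V$ define:

- $c(T)$, the weight of the inner edges with exactly one end in $T$;
- $h(T)$, the weight of the cut edges with exactly one end in $T$;
- $g(T)=\sum_{v\in T}g(v)$, where $g(v)$ is the weight of the cut edges at $v$.

Then $c(T)=\sum_i c(T\cap A_i)$. For $X\subseteq A_i$ we have $c(X)=c(A_i\setminus X)$ and $b(X)=g(X)+c(X)$. The boundary $b'$ under $w^{\mathcal A,\gamma}$ satisfies

$$\gamma\,b'(T)=h(T)+\gamma\,c(T).\tag{3.1}$$

Following [13], the **fractional average** of $a/p$ and $a'/p'$ is $(a+a')/(p+p')$. It lies between the two fractions.

We use three known tools. We may assume that the ratios $\alpha$ and $\rho$ below are integers.

**Minimum cuts.** Let $R\subseteq U\subseteq V$, and let $\ell$ be an additive set function. One minimum $s$–$t$ cut minimizes $w(X,U\setminus X)-\ell(X)$ over $X\subseteq R$. In particular, one can find a nonempty $X\subseteq R$ with $\phi(X)<\theta$ if one exists. This is the test of Lang and Rao [8].

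**The sparsest cut oracle** [1, 3, 7]. Given an induced subgraph and positive vertex weights $\mu$, the oracle returns a split $(X,Y)$ that minimizes $w(X,Y)/(\mu(X)\mu(Y))$ within a factor $\alpha$.

**Räcke's trees** [17]. Let $H$ be a graph on at most $n$ vertices with cut function $c$. In polynomial time one can compute a distribution on polynomially many edge-weighted trees $\tau$, each containing the vertices of $H$, such that for all $X$

$$c(X)\le c_\tau(X)\ \text{ for every }\tau,\qquad \mathbb E\,c_\tau(X)\le\rho\,c(X),\qquad \rho=O(\log n).$$

Here $c_\tau(X)$ is the least weight of tree edges separating $X$ from the other vertices of $H$. A disconnected $H$ is handled one component at a time.

## 4 Bounded Reweighting

§4.1 gives the two-way algorithm and shows that it terminates. §4.2 shows that its local optima are global optima after reweighting. §§4.3–4.5 treat $k$ parts, and §4.6 treats prescribed volumes.

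### 4.1 The Two-Way Algorithm

**Algorithm 1** `Two-Way-Step`$(A)$

For each side $S\in\{A,\bar A\}$:

1. If some nonempty $X\subseteq S$ has $\phi(X)<\phi(S)$, return $X$.
2. If $|S|\ge2$, apply the oracle to $G[S]$ with weights $\nu$. If its split satisfies $w(X,Y)<\sigma(A)\nu(X)\nu(Y)$, return whichever of $X,Y$ has smaller $\sigma$.

If nothing is returned, stop.

**Lemma 1.** *Each returned set has smaller $\sigma$ than $A$. The iteration stops after at most $w(E)\nu(V)$ steps.*

*Proof.* In step 1, $\phi(X)<\phi(S)$ and $\nu(\bar X)\ge\nu(\bar S)$. In step 2, the fractional average of $\sigma(X)$ and $\sigma(Y)$ is

$$\frac{b(S)+2w(X,Y)}{\nu(S)\nu(\bar S)+2\nu(X)\nu(Y)}<\sigma(A).$$

Finally, $\sigma(A)$ is determined by the two integers $b(A)$ and $\nu(A)$. □

### 4.2 From Local to Global Optimality

The step examines only subsets of one side. The next lemma shows that these control every cut, including those that cross both sides.

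**Lemma 2.** *Let $b=b(A)$. Suppose that for both sides $S$ and all $X\subseteq S$,*

$$\Big|g(X)-b\,\frac{\nu(X)}{\nu(S)}\Big|\le K_1\,c(X),\qquad \sigma(A)\,\nu(X)\nu(S\setminus X)\le K_2\,c(X).\tag{4.1}$$

*Then $A$ is $\gamma$-optimal for $\gamma=K_1+2K_2$.*

*Proof.* Fix $T\subseteq V$. Put $p=\nu(A)$, $q=\nu(\bar A)$, $x=\nu(T\cap A)/p$ and $y=\nu(T\setminus A)/q$. Define

$$I=p^2x(1-x)+q^2y(1-y),\qquad z=\min(x,y)\,(1-\max(x,y)).$$

Expanding the product gives

$$\nu(T)\nu(\bar T)=I+pq\big(x(1-y)+y(1-x)\big)=I+pq|x-y|+2pqz.$$

The number $z$ is at most both $x(1-x)$ and $y(1-y)$, so $2pqz\le(p^2+q^2)z\le I$. Multiply by $\sigma(A)=b/(pq)$ and apply the second inequality of (4.1) to $T\cap A$ and $T\setminus A$. This gives

$$\sigma(A)\,\nu(T)\nu(\bar T)\le b|x-y|+2K_2\,c(T).$$

By the first inequality of (4.1),

$$b|x-y|\le|g(T\cap A)-g(T\setminus A)|+K_1c(T)\le h(T)+K_1c(T).$$

The last step holds because a cut edge with both ends or neither end in $T$ contributes equally to the two $g$ terms.

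By (3.1), $b'(T)\ge(\sigma(A)/\gamma)\,\nu(T)\nu(\bar T)$ for every $T$. Equality holds for $T=A$. □

*Proof of Theorem 1.* Suppose the iteration has stopped at $A$. Step 1 fails, so $g(X)+c(X)\ge b\,\nu(X)/\nu(S)$ for all $X\subseteq S$. Applying this also to $S\setminus X$, and using $g(S)=b$, gives (4.1) with $K_1=1$. Step 2 fails, so we may take $K_2=\alpha$. Hence $A$ is $\gamma$-optimal for $\gamma=2\alpha+1$.

For robustness, let $w''$ be $w$ with the *inner* edges of $A$ divided by $\gamma$. Run one step from $A$ under $w''$. If it improves $A$, then $A$ is optimal for one $\gamma$-reweighting and not for another, so the instance is not $\gamma$-stable. Otherwise $A$ is optimal for $w''$ with its cut edges divided by $\gamma$. That weighting is $w/\gamma$, so $A$ is optimal for the input.

Now let $\nu=d$, $nc(A,\bar A)\le1/2$ and $\gamma=8\alpha+2$. The recomputed degrees are $d'=d-(1-1/\gamma)g$. Thus $d'\le d$, and $d'(S)\ge d(S)/2$ for both sides. Substituting for $d'$ gives

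$$g(X)-b\,\frac{d'(X)}{d'(S)}=\frac{d(S)}{d'(S)}\Big(g(X)-b\,\frac{d(X)}{d(S)}\Big).$$

So (4.1) holds for the volumes $d'$ with $K_1=2$ and $K_2=4\alpha$. Lemma 2 applies again. □

### 4.3 Cores for Multi-way Cuts

For $k$ parts we first build disjoint cores and then assign the remaining vertices, as in [15]. The condition on cores is a form of boundary-linkedness [4]. The difficulty is to end with exactly $k$ cores when there is no gap.

Fix an integer $\Lambda\ge1$ and put $\beta=10\alpha\Lambda$. For $\theta>0$ and $X\subseteq B$ define

$$\mu_B(X)=\theta\,\nu(X)+w(X,V\setminus B).$$

**Definition 1.** *A nonempty set $B$ is **$\theta$-linked** if every split $(X,Y)$ of $B$ satisfies $\min(\mu_B(X),\mu_B(Y))\le\beta\,w(X,Y)$. It is a **$\theta$-core** if also $\phi(B)\le6\theta$.*

*The **pool** of a family of disjoint $\theta$-cores is the set of uncovered vertices. The family is **saturated** if $b(X)\ge\theta\nu(X)$ for every subset $X$ of the pool.*

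**Lemma 3 (refinement).** *Given a set with $\phi\le\theta$, one can find in polynomial time either*

1. *a $\theta$-linked subset with $\phi\le3\theta$, or*
2. *$2^\Lambda$ disjoint nonempty subsets, each with $\phi\le3\theta$.*

*Proof.* Let $\varepsilon=1/(4\Lambda+1)$ and $t_j=\theta(1+1/\Lambda)^j$, so $t_\Lambda<3\theta$. We maintain disjoint sets, each with a depth $j\le\Lambda$ and with $\phi\le t_j$. The sum of $2^{-j}$ over these sets will equal 1. Start with the given set at depth 0. If all sets have depth $\Lambda$, we have the second outcome.

Otherwise take a set $B$ of depth $j<\Lambda$. If it is a single vertex, return it. If not, let $(X,Y)$ be the oracle's split of $G[B]$ with weights $\mu=\mu_B$, and put $s=w(X,Y)$.

If $s>\varepsilon\min(\mu(X),\mu(Y))$, return $B$. For any split, the product of the two weights is between $\mu(B)/2$ and $\mu(B)$ times the smaller weight. Hence every split cuts at least $\varepsilon/(2\alpha)\ge1/\beta$ times its smaller weight, and $B$ is $\theta$-linked.

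Suppose instead that $s\le\varepsilon\min(\mu(X),\mu(Y))$. If one of $X,Y$ has $\phi\le t_j$, replace $B$ by that set at the same depth. If neither does, replace $B$ by both, at depth $j+1$.

To justify the last move, subtract $w(Y,\bar B)+s>t_j\nu(Y)$ from $b(B)\le t_j\nu(B)$. This gives $w(X,\bar B)<t_j\nu(X)+s$. Therefore

$$s\le\varepsilon\mu(X)\le\varepsilon\,(2t_j\nu(X)+s),$$

so $s\le t_j\nu(X)/(2\Lambda)$. Thus $b(X)\le t_j\nu(X)+2s\le t_{j+1}\nu(X)$. The same holds for $Y$.

The sets examined are distinct and form a laminar family, so there are fewer than $2n$ of them. □

With $\Lambda=\lceil\log_2(n+1)\rceil$ the second outcome is impossible. We use this value in the next algorithm.

**Algorithm 2** `Cores`$(k)$

1. Take $k$ distinct singletons, call them *old*, and set $\theta=w(E)$.
2. If no nonempty subset of the pool has $\phi<\theta$, stop.
3. Refine such a subset by Lemma 3. Add the result as a *new* set, and return one old set to the pool.
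4. If all $k$ sets are new, halve $\theta$ and call them all old. Go to step 2.

**Lemma 4.** *Algorithm 2 stops in polynomial time with a saturated family of exactly $k$ $\theta$-cores.*

*Proof.* The initial singletons and the new sets are $\theta$-cores. Any other old set was built with parameter $2\theta$. It has $\phi\le6\theta$ and is $2\theta$-linked, hence $\theta$-linked.

A set found in step 2 is a proper subset of a connected graph, so it has $\phi\ge1/\nu(V)$. Thus $\theta$ is halved $O(\log(w(E)\nu(V)))$ times. There are at most $k$ refinements for each value of $\theta$. □

### 4.4 From Cores to an Optimal Partition

Let $B_1,\dots,B_k$ be a saturated family, and write $\mu_i=\mu_{B_i}$. Extend it arbitrarily to a partition with $A_i\supseteq B_i$. While some $X\subseteq A_i\setminus B_i$ and $j\ne i$ satisfy $w(X,A_j)>w(X,A_i\setminus X)$, move $X$ to $A_j$.

Such moves are found by minimum cuts. Each lowers the total weight of the cut edges, so there are at most $w(E)$ moves. Summing the stopping condition over $j$ shows that the final partition $\mathcal A$ satisfies

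$$g(X)\le(k-1)\,c(X)\qquad\text{for all }X\subseteq A_i\setminus B_i.\tag{4.2}$$

**Lemma 5.** *For each $i$, $\phi(A_i)\le6k\theta$. If $X\subseteq A_i$ and $\mu_i(X\cap B_i)\le\mu_i(B_i)/2$, then*

$$\theta\nu(X)+g(X)\le4k\beta\,c(X).$$

*Proof.* Applying (4.2) to $A_i\setminus B_i$ gives

$$b(A_i)\le g(B_i)+(k-1)c(B_i)\le k\,b(B_i)\le6k\theta\,\nu(A_i).$$

For the second claim, put $X'=X\cap B_i$ and $X''=X\setminus B_i$. Since $B_i$ is $\theta$-linked,

$$\theta\nu(X')+g(X')\le\mu_i(X')\le\beta\,w(X',B_i\setminus X')\le\beta\,c(X).$$

Also $w(X',X'')\le\mu_i(X')$, so $c(X'')\le c(X)+w(X',X'')\le2\beta\,c(X)$.

Saturation and (4.2) give $\theta\nu(X'')\le b(X'')\le k\,c(X'')$. Hence

$$\theta\nu(X'')+g(X'')\le(2k-1)\,c(X'')\le(4k-2)\beta\,c(X).$$

Add the bounds for $X'$ and $X''$. □

**Lemma 6.** *Let $\gamma=96k^2\beta$. Then $\mathcal A$ is optimal for $w^{\mathcal A,\gamma}$ under any positive volumes $\nu'\le\nu$ such that $\nu'(A_i)\ge\nu(A_i)/2$ for all $i$.*

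*Proof.* By (3.1), $\gamma$ times the reweighted ratio of a set $T$ is

$$F(T)=\frac{h(T)+\gamma\,c(T)}{\nu'(T)}.$$

Lemma 5 gives $F(A_i)\le12k\theta$. Say that $T$ **owns** $i$ if $\mu_i(T\cap B_i)>\mu_i(B_i)/2$. Let $Z$ be the symmetric difference between $T$ and the union of the parts $A_i$ that it owns. Then $c(Z)=c(T)$, and Lemma 5 applies to each $Z\cap A_i$. Summing over $i$,

$$\gamma\,c(T)\ge24k\,\big(\theta\nu(Z)+g(Z)\big).\tag{4.3}$$

If $T$ owns nothing, then $Z=T$ and $F(T)\ge24k\theta$.

Suppose $T$ owns only $i$. An edge that leaves $A_i$ and has no end in $Z$ also leaves $T$. So $h(T)\ge b(A_i)-g(Z)$. By (4.3) and fractional averaging,

$$F(T)\ge\frac{b(A_i)+24k\theta\,\nu(Z)}{\nu'(A_i)+\nu(Z)}\ge F(A_i).$$

Now take any partition into $k$ parts. Let $n_0$, $n_1$ and $n_2$ count its parts that own no index, one index and several indices. No index has two owners, so $n_1+2n_2\le k=n_0+n_1+n_2$. Thus $n_2\le n_0$.

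The $n_1$ parts cost at least as much as the corresponding parts of $\mathcal A$. The remaining parts of $\mathcal A$ number $n_0+n_2\le2n_0$, and so cost at most $24k\theta\,n_0$ in total. The $n_0$ parts that own nothing cost at least this much. □

*Proof of Theorem 2(a).* Apply Lemmas 4 and 6 with $\nu'=\nu$. This gives a $\gamma$-optimal partition with $\gamma=960k^2\alpha\lceil\log_2(n+1)\rceil$.

In particular $nc(\mathcal A)\le\gamma\,nc_k$. If $\nu=d$ and $nc_k\le1/(2\gamma)$, then every $\phi(A_i)\le1/2$. The recomputed degrees are then an admissible $\nu'$ in Lemma 6. □

### 4.5 Stable Graphs

On stable graphs the refinement needs depth only $O(\log k)$. We show that a suitable $\theta$ allows neither too few cores nor too many.

**Lemma 7.** *If a saturated family has fewer than $k$ $\theta$-cores, then $\theta\le(1+\beta)\,nc_k$.*

*Proof.* Some part $T$ of an optimal partition owns no core. By linkedness, $\sum_i\mu_i(T\cap B_i)\le\beta\,b(T)$. If $R$ is the pool, then

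$$\theta\nu(T\cap R)\le b(T\cap R)\le b(T)+\sum_i w(T\cap B_i,V\setminus B_i).$$

Adding $\theta\nu(T\setminus R)$ gives

$$\theta\nu(T)\le b(T)+\sum_i\mu_i(T\cap B_i)\le(1+\beta)\,b(T).$$

Finally, $\phi(T)\le nc_k$. □

**Lemma 8.** *If a $\gamma$-stable instance has $k+1$ disjoint nonempty sets with $\phi\le t$, then $\gamma\,nc_k\le2k^3t$.*

*Proof.* Add the uncovered vertices to the set of largest volume. Its boundary is now at most the sum of the other $k$ boundaries, so its ratio is at most $kt$. We obtain a partition into $k+1$ parts with value at most $2kt$. Merging any two parts does not increase the value. This gives $\binom{k+1}2\le k^2$ partitions into $k$ parts, and every edge is an inner edge of at least one of them.

The value of the stable optimum $\mathcal S$ is a nonnegative linear form in the edge weights. So for one of these partitions, say $\mathcal T$, the inner edges of $\mathcal T$ contribute at least $nc_k/k^2$ to that form. Under $w^{\mathcal T,\gamma}$, the partition $\mathcal S$ has value at least $nc_k/k^2$, while $\mathcal T$ has value at most $2kt/\gamma$. Since $\mathcal S$ remains optimal, the claim follows. □

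*Proof of Theorem 2(b).* Take $\Lambda=\lceil\log_2(k+1)\rceil$, and suppose the instance is $\gamma$-stable with $\gamma\ge48k^3\beta$.

Try each power of two $\theta$ between $1/\nu(V)$ and $2(1+\beta)k\,w(E)$. Start with no cores. While the pool contains a set with $\phi<\theta$, refine it and add the result as a core. Abandon $\theta$ if a refinement has the second outcome, or if the final number of cores is not $k$.

If $\theta$ is not abandoned, Lemma 6 gives a $96k^2\beta$-optimal partition. Since $96k^2\beta\le\gamma$, this is the stable optimum.

It remains to show that some $\theta$ is not abandoned. One of the values tried satisfies

$$(1+\beta)\,nc_k<\theta\le2(1+\beta)\,nc_k.$$

For this value Lemma 7 rules out ending with fewer than $k$ cores. More than $k$ cores, or the second outcome, would give $k+1$ disjoint sets with $\phi\le3\theta$. Lemma 8 would then imply $\gamma\le12k^3(1+\beta)<48k^3\beta$, a contradiction. □

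### 4.6 Prescribed Volumes

With a volume constraint, a subset of one side is no longer a feasible cut. We exchange subsets of the two sides instead, as Kernighan and Lin do [6]. The subsets may be of any size, and we choose them one side at a time.

**Lemma 9.** *Given a side $S$, an attainable volume $t$ and an additive function $\ell$, one can find in polynomial time a set $\hat X\subseteq S$ of volume $t$ such that*

$$c(\hat X)-\ell(\hat X)\le\rho\,c(X)-\ell(X)\qquad\text{for every }X\subseteq S\text{ of volume }t.$$

*Proof.* For each Räcke tree $\tau$ of $G[S]$, minimize $c_\tau-\ell$ over sets of volume $t$. This is a dynamic program on the tree, whose state is the side of the current node and the volume selected below it. Let $\hat X$ be the best solution over all trees. Then for every $X$ of volume $t$,

$$c(\hat X)-\ell(\hat X)\le\min_\tau c_\tau(X)-\ell(X)\le\rho\,c(X)-\ell(X).\qquad\square$$

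For $X\subseteq A$ and $Y\subseteq\bar A$ put

$$\Delta(X,Y)=\sum_{u\in A,\,v\in\bar A}w_{uv}\,|\mathbf 1_X(u)-\mathbf 1_Y(v)|.$$

A cut edge stops being cut exactly when one of its ends changes side and the other does not. So the **exchange** $T=(A\setminus X)\cup Y$ has

$$h(T)=b(A)-\Delta(X,Y),\qquad c(T)=c(X)+c(Y).\tag{4.4}$$

With either argument fixed, $\Delta$ is a constant plus an additive function of the other.

**Algorithm 3** `Exchange-Step`$(A)$

For each pair of volumes $s,t$, attainable in $A$ and $\bar A$ respectively, with $\nu(A)-s+t\in\mathcal F$:

1. Use Lemma 9 with $\ell=0$ to find $X_0\subseteq A$ of volume $s$ and $Y_0\subseteq\bar A$ of volume $t$.
2. Use it with $\ell=\Delta(\cdot,Y_0)$ to find $X_1$, and with $\ell=\Delta(X_0,\cdot)$ to find $Y_1$, of the same volumes.
3. If one of the exchanges $(X_0,Y_0)$, $(X_1,Y_0)$, $(X_0,Y_1)$ lowers $b$, return it.

If nothing is returned, stop.

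*Proof of Theorem 3.* Find a feasible set by the subset sum dynamic program, and iterate the step. It stops after at most $w(E)$ improvements, say at $A$.

Let $T=(A\setminus X)\cup Y$ be any feasible set, and consider the pair $s=\nu(X)$, $t=\nu(Y)$. None of its three exchanges improves $A$. By (4.4) and Lemma 9,

$$\begin{aligned}
\Delta(X_0,Y_0)&\le c(X_0)+c(Y_0),\\
\Delta(X,Y_0)-\rho\,c(X)&\le\Delta(X_1,Y_0)-c(X_1)\le c(Y_0),\\
\Delta(X_0,Y)-\rho\,c(Y)&\le\Delta(X_0,Y_1)-c(Y_1)\le c(X_0).
\end{aligned}$$

Lemma 9 also gives $c(X_0)+c(Y_0)\le\rho\,c(T)$. The triangle inequality on each cut edge now yields

$$\Delta(X,Y)\le\Delta(X,Y_0)+\Delta(X_0,Y_0)+\Delta(X_0,Y)\le3\rho\,c(T).$$

Thus $h(T)+3\rho\,c(T)\ge b(A)$, and $A$ is $3\rho$-optimal by (3.1). The robust algorithm runs one more step with the inner edges divided by $3\rho$, exactly as in the proof of Theorem 1. □

## 5 Worst-Case Evaluation

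### 5.1 Doubled Graphs

We use a two-copy construction in the spirit of [11]. Let $H$ be connected, with total volume $P$ and expansion

$$\Phi=\min_X\frac{b_H(X)}{\min(\nu(X),P-\nu(X))}.$$

Form $H_\eta$ from two copies of $H$ by joining the copies of each vertex $v$ with a **rung** of weight $\eta\,\nu(v)$. Both copies keep their volumes. The cut $A$ between the copies has $\sigma(A)=\eta/P$.

**Lemma 10.** *If $\Phi>2\gamma\eta$, then $H_\eta$ is $\gamma$-stable with optimum $A$. If $\Phi<\eta$, then $A$ is not optimal. Every cut that cuts no rung has $\sigma\ge\Phi/(2P)$.*

*Proof.* Scale a given $\gamma$-reweighting so that $w\le w'\le\gamma w$. Then $\sigma'(A)\le\gamma\eta/P$. For a cut $T$, let $\hat T$ be the union of the copies in which $T$ has more than half the volume, and put $Z=T\triangle\hat T$. Within the copies, $T$ cuts weight at least $\Phi\,\nu(Z)$.

If $\hat T$ is empty or everything, then $Z$ is $T$ or $\bar T$, and $\sigma'(T)\ge\Phi/(2P)$. This case includes all cuts that cut no rung.

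Otherwise $b'(T)\ge b'(A)+(\Phi-\gamma\eta)\,\nu(Z)$, while $\nu(T)\nu(\bar T)\le P^2$. So when $\Phi>2\gamma\eta$, every other cut is strictly worse than $A$.

Finally, take both copies of a set that attains $\Phi$. This cut has $\sigma\le\Phi/P$, which is less than $\sigma(A)$ if $\Phi<\eta$. □

*Proof of Theorem 4(a).* Run the robust algorithm on $H_\eta$, scaled to integer weights, for the powers of two $\eta$ between $1/(8\gamma P)$ and $4w(E)$. Let $\eta^*$ be the largest for which it returns $A$. Lemma 10 gives $\eta^*\le\Phi\le4\gamma\eta^*$. Since $\Phi\le nc_2(H)\le2\Phi$, this is the required estimate. □

### 5.2 Spectral Rounding on a Ladder

The next example follows the idea of Guattery and Miller [5]. Let $H$ be the path with $N$ unit edges, let $\nu$ be its degrees, and let $3/N^2\le\eta<1/(2N)$. The degrees of $H_\eta$ are $(1+\eta)\nu$, so our objective is its normalized cut up to scale.

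Consider two-way spectral rounding with rule (4.23) or (4.28) of [13]. A step multiplies each weight by a number in $(0,1]$ that depends on the edge only through the values of the second eigenvector at its ends. The multiplier is 1 when these values agree. No step increases $\lambda_2$.

**Proposition 1.** *The ladder $H_\eta$ is $\gamma$-stable for every $\gamma<1/(2\eta N)$. Any cut at which spectral rounding disconnects it has at least $1/(2\eta N)$ times the optimal value. For $\eta=3/N^2$ this factor is $N/6$.*

*Proof.* We have $\Phi\ge1/N$. By Lemma 10 it suffices to show that no rung ever changes weight.

Assume inductively that the rungs are unchanged and that the two paths carry equal weights. Then each eigenspace splits into vectors that are even or odd under exchanging the paths. Degrees have not increased, so every odd vector has Rayleigh quotient at least $2\eta/(1+\eta)$.

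On the other hand, $\lambda_2$ has not increased, so

$$\lambda_2\le\frac{1-\cos(\pi/N)}{1+\eta}<\frac{5/N^2}{1+\eta}<\frac{2\eta}{1+\eta}.$$

The second eigenvector is therefore even. The next step leaves the rungs unchanged and treats the two paths alike. □

For $\eta=3/N^2$ and large $N$, Algorithm 1 finds the optimum of this graph from any starting cut.

### 5.3 Three Equal Parts

Manurangsi [12] proved that, under the Exponential Time Hypothesis, densest $r$-subgraph on $N$ vertices has no polynomial-time $N^{1/(\log\log N)^{c_0}}$-approximation, for some constant $c_0$. By passing to the bipartite double cover we may, at a constant loss, use the bipartite version. There one is given sides $L,R$ of size $N$, and seeks $r$-sets $X\subseteq L$ and $Y\subseteq R$ with the most edges between them.

*Proof of Theorem 4(b).* A **block** is a path whose edges have weight greater than $\gamma N^2$. Represent each vertex of $L$ by one vertex, and each vertex of $R$ by a block of $N+1$ vertices. Represent each bipartite edge by a unit edge to the first vertex of its block. Put

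$$m_1=N-r,\qquad m_2=(N-r)(N+1),\qquad m_3=r(N+2),\qquad M=N(N+2)+1.$$

Add three **anchor** blocks with $M-m_1$, $M-m_2$ and $M-m_3$ vertices. The graph has $3M$ vertices.

Consider a partition into three parts of size $M$ that cuts no block. No two anchors fit in one part. Suppose the part with anchor $j$ contains $x$ vertices of $L$ and $y$ blocks of $R$. Then $x+(N+1)y=m_j$ and $0\le x\le N$. So for $j=1,2,3$ the pair $(x,y)$ is $(N-r,0)$, $(0,N-r)$ and $(r,r)$.

These partitions therefore correspond exactly to the pairs $(X,Y)$ placed in the third part. The uncut unit edges are those between $X$ and $Y$.

Under any $\gamma$-reweighting, a block edge outweighs all unit edges together. An optimum thus cuts no block and maximizes the reweighted edge weight between $X$ and $Y$. It is a $\gamma$-approximation for the bipartite problem. The graph can be made connected by adding edges of total weight less than $1/(2\gamma)$ and rescaling, which loses at most a further factor 2. Since $n=O(N^2)$, the theorem follows for any $c>c_0$. □
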